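# Approximate separation of composite relaxations in nearly linear time for Lipschitz supermodular outer-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tawarmalani separate the concave envelope of an outer-function over the polytope $P$, which models $d$ inner-functions with $n$ estimators each, in $\mathcal O(dn\log d)$ time. Their outer-function must be supermodular and concave-extendable. We remove the second requirement for Lipschitz functions, at the price of an additive tolerance that no deterministic algorithm using function values can avoid. If a supermodular function on the unit cube is $L_i$-Lipschitz in its $i$th argument, we find a valid inequality within $\epsilon\sum_iL_i$ of the envelope at a given point in $\mathcal O(dn+d\epsilon^{-3}\log(2d/\epsilon))$ operations. Arguments in which the function is concave-extendable can be left out of the error, and the theorem of He and Tawarmalani is the case in which all are left out. If the function is $L$-Lipschitz in the maximum norm, a Monte Carlo algorithm attains the tolerance $\epsilon L$ in $\mathcal O(dn)+\tilde{\mathcal O}(d\epsilon^{-5})$ operations.

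*Key words:* mixed-integer nonlinear programs; composite relaxations; supermodularity; convex order; randomized smoothing

## 1. Introduction

Global solvers bound a nonlinear expression by relaxing its operators one at a time. The factorable scheme [18] uses only the range of each operand. The composite relaxation of He and Tawarmalani [12] also uses $n$ bounded estimators for each of the $d$ operands. It records this information in a polytope $P$ and convexifies the operator, or outer-function, over $P$. Its usefulness depends on how quickly this envelope can be separated.

Theorem 2 in [13] generates a tight facet in $\mathcal O(dn\log d)$ time if the outer-function is supermodular and concave-extendable. The latter condition forces convexity along the lines of a grid. It therefore fails as soon as the function is strictly concave in one argument, and the inequalities of [13] can then be invalid.

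Several results go beyond this setting. The closest is [14], which derives valid staircase overestimators without concave-extendability, although these need not reach the envelope (Example 1). Over a box, envelopes are available for special families [4, 16, 22], and [23] treats disjunctions of submodular functions of binary variables. For Lipschitz supermodular functions, polynomial-time approximation follows from discretization, submodular minimization and the ellipsoid method, a route taken for moment problems in [19]. Bach [2] and Axelrod, Liu and Sidford [1] give first-order methods for maximizing such functions over a box, the latter with a number of evaluations nearly linear in $d$. To our knowledge, nearly linear separation was not known for this class even when $P$ is a box.

We make three contributions. Throughout, the domain is scaled to the unit cube, and a function evaluation counts as one operation.

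First, let a supermodular function be concave-extendable outside a set $I$ of arguments and $L_i$-Lipschitz in each argument $i\in I$. Theorem 1 gives a deterministic algorithm whose inequality is valid and within $\epsilon\sum_{i\in I}L_i$ of the envelope at a given point. For fixed $\epsilon$ it takes $\mathcal O(dn\log 2d)$ time. With $I=\emptyset$ this is Theorem 2 in [13]. With $I=\{1,\dots,d\}$ no extendability is assumed.

Second, we show that a tolerance is necessary. A deterministic algorithm that sees only function values needs $\Omega(d/\epsilon)$ of them (Proposition 3).

Third, we replace $\sum_iL_i$ by the Lipschitz constant $L$ in the maximum norm, which can be $d$ times smaller. Theorem 2 does this for every Lipschitz supermodular function, with high probability, in $\mathcal O(dn)+\tilde{\mathcal O}(d\epsilon^{-5})$ time. The proof shows that the total variation of such a function along any staircase of a uniform grid exceeds $L$ by at most logarithmic factors. It also lowers the $\tilde{\mathcal O}(d\epsilon^{-6})$ bound of [1] for maximization to $\tilde{\mathcal O}(d\epsilon^{-5})$.

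*Notation:* We write $[d]=\{1,\dots,d\}$, and $\vee,\wedge$ for componentwise maximum and minimum. The concave envelope over $P$ is $\operatorname{conc}_P$, and $\operatorname{conv}(h)$ is the convex envelope of a univariate function $h$. Row $i$ of an array $z$ is $z_i$, and norms of arrays are entrywise. For a random variable $X$, let $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$. We count operations in real arithmetic with square roots, and $\tilde{\mathcal O}$ hides polylogarithmic factors. Our algorithms change the evaluation point one coordinate at a time, and each change is counted.

## 2. Problem setup and staircase structure

### 2.1. The composite relaxation framework

After scaling the inner-functions, let $0=a_{i0}<\dots<a_{in}=1$ be the bounds of the estimators. Following [12, 13], let $P=\prod_{i=1}^dP_i$, where
$$P_i=\bigl\{u_i\in\mathbb R^{n+1}\bigm| 0\le u_{ij}\le\min\{u_{in},a_{ij}\},\ j=0,\dots,n\bigr\}.$$
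The outer-function $\phi:[0,1]^d\to\mathbb R$ is continuous and normalized so that $\phi(0)=0$. Its extension to $P$ is $\bar\phi(u)=\phi(u_{1n},\dots,u_{dn})$. It is *supermodular* on a lattice if $\phi(y\vee y')+\phi(y\wedge y')\ge\phi(y)+\phi(y')$ there.

**Definition 1.** An inequality $\phi\le\langle\alpha,u\rangle+\beta$ is *valid* if $\bar\phi(u)\le\langle\alpha,u\rangle+\beta$ on $P$. It is a *$\gamma$-cut at $\bar u\in P$* if it is valid and
$$\langle\alpha,\bar u\rangle+\beta\le\operatorname{conc}_P(\bar\phi)(\bar u)+\gamma .$$

A $\gamma$-cut removes every point over $\bar u$ that is more than $\gamma$ above the envelope. Our cuts also have $\alpha_{ij}\le0$ for $j<n$, so substituting convex estimators for these variables gives a convex constraint.

Let $Q_i\subseteq P_i$ be the simplex of vectors $(\mathbb E\min\{A,a_{ij}\})_{j=0}^n$, where $A$ is a random variable with values in $\{a_{i0},\dots,a_{in}\}$. The law of $A$ gives the barycentric coordinates. A function is concave-extendable from the vertices of a polytope if restricting it to the vertices leaves its concave envelope unchanged.

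**Definition 2.** Let $I\subseteq[d]$. The function $\phi$ is *concave-extendable outside $I$* if, for every fixed $y_I$, the function $(s_i)_{i\notin I}\mapsto\phi\bigl(y_I,(s_{in})_{i\notin I}\bigr)$ is concave-extendable from the vertices of $\prod_{i\notin I}Q_i$.

The condition is that of [13] when $I=\emptyset$, and is void when $I=[d]$. Put $k=|I|$ and
$$D_I=\bigl\{y\in[0,1]^d\bigm| y_i\in\{a_{i0},\dots,a_{in}\}\text{ for }i\notin I\bigr\}.$$
We use Definition 2 only through the following implication, for univariate functions $h_i$:
$$\phi\le\beta+\sum_{i}h_i\ \text{ on }D_I\quad\Longrightarrow\quad \phi\le\beta+\sum_{i\in I}h_i+\sum_{i\notin I}\operatorname{conv}(h_i)\ \text{ on }[0,1]^d.\tag{1}$$
To see it, fix $y_I$. The expectation $\mathbb Eh_i(A)$ is an affine function on $Q_i$, and an affine bound at the vertices extends to $\prod_{i\notin I}Q_i$. Minimizing over the laws with mean $y_i$ gives (1).

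In Sections 2.2–3.2, $\phi$ is concave-extendable outside $I$ and supermodular on $D_I$. We are also given $L$ such that $|\phi(y)-\phi(y')|\le L\|y-y'\|_\infty$ whenever $y,y'\in D_I$ agree outside $I$.

### 2.2. Supermodularity and staircases on a grid

Fix a positive integer $N$. Let $b_{ij}=j/N$, $0\le j\le N$, for $i\in I$, and let $b_{ij}=a_{ij}$, $0\le j\le n$, otherwise. Write $B_i=\{b_{ij}\}_j$ and $B=\prod_iB_i$.

For $j\ge1$, *step* $(i,j)$ raises coordinate $i$ from $b_{i,j-1}$ to $b_{ij}$. A *staircase* $\pi$ is a path from $0$ to $\mathbf 1$ that makes each step once. Let $g^\pi_{ij}$ be the increment of $\phi$ at step $(i,j)$ of $\pi$. By supermodularity, the increment of a step is nondecreasing in the other coordinates. For $y\in B$, let $\zeta(y)_{ij}$ be $1$ if $y_i\ge b_{ij}$ and $0$ otherwise.

Let $K$ be the cone of arrays, indexed by steps, whose rows are nonincreasing. Let $\Delta=\prod_i\Delta_i$ consist of those with entries in $[0,1]$. For $z\in K$, the staircase $\pi(z)$ makes the steps in decreasing order of $z_{ij}$, with ties broken lexicographically in $(i,j)$. Put
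$$g(z)=g^{\pi(z)},\qquad \hat\phi(z)=\langle g(z),z\rangle .$$
The next lemma collects known properties of this Lovász extension [2, 13, 17].

**Lemma 1.**

1. *For every staircase $\pi$, $\phi(y)\le\langle g^\pi,\zeta(y)\rangle$ on $B$, with equality on $\pi$.*
2. *For $z\in\Delta$, there is a random point $Y$ of $\pi(z)$ with $\mathbb E\zeta(Y)=z$ and $\mathbb E\phi(Y)=\hat\phi(z)$.*
3. *For $z\in K$, $\hat\phi(z)=\min_\pi\langle g^\pi,z\rangle$.*

*Proof.* See Appendix A.

## 3. On outer-functions that are not concave-extendable

In [13], the point $\bar u$ determines one distribution for each argument, and these distributions determine one staircase. Without extendability we must also consider all distributions below them in the convex order. Section 3.1 bounds the envelope through this larger set. Section 3.2 searches it by averaging staircases.

### 3.1. Envelope bounds via the convex order

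Fix $\bar u\in P$. As in [12], let $s_i$ be the least concave function on $[0,1]$ with $s_i(a_{ij})\ge\bar u_{ij}$ for all $j$. It is computable in $\mathcal O(n)$ time. Let $J_i=\{j\mid s_i(a_{ij})=\bar u_{ij}\}$, which contains $0$ and $n$.

We have $s_i(a)\le\min\{a,\bar u_{in}\}$, with equality at $0$ and $1$, so the slopes of $s_i$ lie in $[0,1]$. They form the survival function of a random variable $A_i$ with values in $\{a_{ij}\mid j\in J_i\}$ and
$$\mathbb E\min\{A_i,a\}=s_i(a)\qquad\text{for }a\in[0,1].$$
Let $A_i^\circ$ be obtained by rounding $A_i$ at random, without bias, to the adjacent points of $B_i$. Define $c\in\Delta$ by
$$c_{ij}=\Pr\{A_i^\circ\ge b_{ij}\}=\frac{s_i(b_{ij})-s_i(b_{i,j-1})}{b_{ij}-b_{i,j-1}}.$$
Set $C_i=\{c_i\}$ for $i\notin I$. For $i\in I$, set
$$C_i=\Bigl\{z_i\in\Delta_i\Bigm|\sum_{j\le r}(z_{ij}-c_{ij})\ge0\text{ for }r\le N,\text{ with equality for }r=N\Bigr\}.\tag{2}$$
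Finally, let $C=\prod_iC_i$ and $\mu(g)=\max_{z\in C}\langle g,z\rangle$.

**Proposition 1.** *For every $z\in C$, $\hat\phi(z)\le\operatorname{conc}_P(\bar\phi)(\bar u)+L/N$.*

*Proof.* Take $Y$ from Lemma 1 and let $i\in I$. By (2), $Y_i$ and $A_i^\circ$ have equal means, and $\mathbb E\min\{Y_i,a\}\ge\mathbb E\min\{A_i^\circ,a\}$ for $a\in B_i$. The inequality extends to all $a$ by linear interpolation. For such a pair, Strassen's theorem [21] provides a coupling with $\mathbb E[A_i^\circ\mid Y_i]=Y_i$.

Adjoin $A_i$ to this coupling, with $|A_i-A_i^\circ|\le1/N$, and put $Y_i'=\mathbb E[A_i\mid Y_i]$. This is a function of $Y_i$ with $|Y_i'-Y_i|\le1/N$. For $i\notin I$, put $Y_i'=Y_i$, which has the law of $A_i$. In both cases $\mathbb EY_i'=\bar u_{in}$, and Jensen's inequality gives
$$\mathbb E\min\{Y_i',a_{ij}\}\ge s_i(a_{ij})\ge\bar u_{ij}.$$
Choose $\lambda_{ij}\in[0,1]$, with $\lambda_{in}=1$, so that $U_{ij}=\lambda_{ij}\min\{Y_i',a_{ij}\}$ has mean $\bar u_{ij}$. Then $U\in P$, and
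$$\operatorname{conc}_P(\bar\phi)(\bar u)\ge\mathbb E\bar\phi(U)=\mathbb E\phi(Y')\ge\hat\phi(z)-L/N.\qquad\square$$

Next, we turn a separable overestimator into a cut. The univariate duality in the proof is a finite form of the convex price functions of Dworczak and Martini [8].

**Proposition 2.** *Given an array $g$, a number $e\ge0$ and a positive integer $T$, one can compute in $\mathcal O(dn+kNT)$ operations a pair $(\alpha,\beta)$ with $\alpha_{ij}\le0$ for $j<n$ and*
$$\langle\alpha,\bar u\rangle+\beta\le\mu(g)+e+\frac LN+\frac N{\sqrt T}\sum_{i\in I}\|g_i\|_\infty.\tag{3}$$
*If $\phi(y)\le e+\langle g,\zeta(y)\rangle$ on $B$, then $\phi\le\langle\alpha,u\rangle+\beta$ is valid.*

*Proof.* Let $h_i$ be the piecewise linear function with $h_i(b_{ir})=\sum_{j\le r}g_{ij}$. We first replace each $h_i$ by a convex function $p_i$. For $i\notin I$, take $p_i=\operatorname{conv}(h_i)$, so that $\mathbb Ep_i(A_i)\le\langle g_i,c_i\rangle$.

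Let $i\in I$. For a nondecreasing $\sigma\in\mathbb R^N$, let $p^\sigma$ be the lowest function above $h_i$ that is linear on the intervals of $B_i$, with increments $\sigma$. It is convex, and
$$F(\sigma):=\mathbb Ep^\sigma(A_i)=\langle\sigma,c_i\rangle+\max_{w\in\Delta_i}\langle g_i-\sigma,w\rangle .$$
For $w\in\Delta_i$, summation by parts shows that $\inf_\sigma\langle\sigma,c_i-w\rangle$ is $0$ if $w\in C_i$ and $-\infty$ otherwise. Linear programming duality therefore gives $\min F=\max_{w\in C_i}\langle g_i,w\rangle$.

Some minimizer satisfies $\|\sigma\|_\infty\le\|g_i\|_\infty$. Indeed, the convex function
$$y\mapsto\min_{y'\in[0,1]}\bigl\{p^\sigma(y')+N\|g_i\|_\infty|y-y'|\bigr\}$$
lies between $h_i$ and $p^\sigma$, and its increments are those of $p^\sigma$ truncated at $\pm\|g_i\|_\infty$.

This minimizer has Euclidean norm at most $\sqrt N\|g_i\|_\infty$, and the subgradients $c_i-w$ of $F$ have norm at most $\sqrt N$. Hence $T$ projected subgradient steps from $0$, with step size $\|g_i\|_\infty/\sqrt T$, find $\sigma$ with $F(\sigma)\le\min F+N\|g_i\|_\infty/\sqrt T$. Each step needs a largest partial sum and an isotonic regression, both of cost $\mathcal O(N)$. Take $p_i=p^\sigma$.

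Now, for every $i$, interpolate $p_i$ linearly between the points $a_{ij}$, $j\in J_i$. The interpolant $\tilde p_i\ge p_i$ is convex, so
$$\tilde p_i(y)=p_i(0)+\sum_{j=1}^n\alpha_{ij}\min\{y,a_{ij}\},$$
where $\alpha_{ij}\le0$ for $j<n$ and $\alpha_{ij}=0$ for $j\notin J_i$. Put $\alpha_{i0}=0$ and $\beta=e+L/N+\sum_ip_i(0)$. By the definition of $J_i$,
$$p_i(0)+\langle\alpha_i,\bar u_i\rangle=\mathbb E\tilde p_i(A_i)=\mathbb Ep_i(A_i),$$
which proves (3).

Assume finally that $\phi\le e+\sum_ih_i$ on $B$. Unbiased rounding of $y_I$ gives $\phi\le e+L/N+\sum_ih_i$ on $D_I$. By (1), $\phi\le e+L/N+\sum_i p_i$ on $[0,1]^d$. For $u\in P$, the signs of $\alpha$ give $p_i(u_{in})\le\tilde p_i(u_{in})\le p_i(0)+\langle\alpha_i,u_i\rangle$. Validity follows. $\square$

### 3.2. Tractable separation by averaging staircases

We need a cheap way to return to $C_i$ for $i\in I$. Let $C_i'$ be defined by (2) with $[0,1]^N$ in place of $\Delta_i$. Let $\Pi_i$ be Euclidean projection onto the nonincreasing vectors, followed by projection onto $C_i'$. The first projection is an isotonic regression. The second is a separable quadratic allocation problem with bounds and nested constraints, which takes $\mathcal O(N\log N)$ time [15, 20].

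Neither projection increases the distance to any point of $C_i$. Moreover, $\Pi_i$ maps into $C_i$. Suppose that the projection $w$ of a nonincreasing vector onto $C_i'$ had $w_j<w_{j+1}$. Replacing both entries by their mean would preserve membership in $C_i'$ and strictly reduce the distance, a contradiction.

Given arrays $v^1,v^2,\dots$, start from $w^1=c$ and use the adaptive rule (compare [7])
$$w_i^{t+1}=\Pi_i\bigl(w_i^t+\sqrt{N/G_{it}}\;v_i^t\bigr),\qquad G_{it}=\sum_{t'\le t}\|v_i^{t'}\|_2^2.\tag{4}$$
Row $i$ is left unchanged if $i\notin I$ or $G_{it}=0$.

**Lemma 2.** *For any $v^1,\dots,v^T$,*
$$\mu\Bigl(\frac1T\sum_tv^t\Bigr)\le\frac1T\sum_t\langle v^t,w^t\rangle+\frac{3\sqrt N}{2T}\sum_{i\in I}\sqrt{G_{iT}}.$$

*Proof.* Rows outside $I$ contribute equally to both sides. Let $i\in I$ and $w\in C_i$. Ignore the iterations with $G_{it}=0$, and put $\theta_t=\sqrt{N/G_{it}}$. The distance property of $\Pi_i$ gives
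$$\langle v_i^t,w-w_i^t\rangle\le\frac{\|w_i^t-w\|_2^2-\|w_i^{t+1}-w\|_2^2}{2\theta_t}+\frac{\theta_t}2\|v_i^t\|_2^2 .$$
The squared distances are at most $N$ and $\theta_t$ is nonincreasing, so the first terms sum to at most $\frac12\sqrt{NG_{iT}}$. The second terms sum to at most $\sqrt{NG_{iT}}$, because $\sum_t\|v_i^t\|_2^2/\sqrt{G_{it}}\le2\sqrt{G_{iT}}$. $\square$

**Algorithm 1** (Deterministic separation over $P$).

1. Set $N=\lceil4/\epsilon\rceil$ and $T=\lceil25/\epsilon^2\rceil$, and compute $c$.
2. Run (4) for $T$ iterations with $v^t=g(w^t)$.
3. Apply Proposition 2 to $\tilde g=\frac1T\sum_tv^t$, with $e=0$ and the same $T$.

**Theorem 1.** *Let $I\subseteq[d]$ and $k=|I|$. Assume that $\phi$ is concave-extendable outside $I$. Assume also that, on $D_I$, it is supermodular and $L_i$-Lipschitz in argument $i$ for each $i\in I$. Given $\Lambda=\sum_{i\in I}L_i$, $\bar u\in P$ and $\epsilon\in(0,1]$, Algorithm 1 returns an $\epsilon\Lambda$-cut at $\bar u$ in*
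$$\mathcal O\Bigl(dn+\epsilon^{-2}\bigl((d-k)n+k/\epsilon\bigr)\log(2d/\epsilon)\Bigr)$$
*operations. If $I=\emptyset$, the cut is tight at $\bar u$ and defines a facet of the hypograph of $\operatorname{conc}_P(\bar\phi)$.*

*Proof.* We may take $L=\Lambda$. By Lemma 1, $\phi(y)\le\langle\tilde g,\zeta(y)\rangle$ on $B$, so the inequality is valid. For $i\in I$ we have $\|v_i^t\|_\infty\le L_i/N$, and hence $G_{iT}\le TL_i^2/N$. Since $\langle v^t,w^t\rangle=\hat\phi(w^t)$, Lemma 2 and Proposition 1 yield
$$\mu(\tilde g)\le\operatorname{conc}_P(\bar\phi)(\bar u)+\frac\Lambda N+\frac{3\Lambda}{2\sqrt T}.$$
By (3), the total error is at most $2\Lambda/N+5\Lambda/(2\sqrt T)\le\epsilon\Lambda$.

An iteration merges $d$ sorted lists of total length $(d-k)n+kN$, walks along one staircase, and applies $k$ maps $\Pi_i$. This gives the operation count.

Now let $I=\emptyset$, so that $\Lambda=0$ and $\tilde g=g(c)$. In the proof of Proposition 2 we have $p_i\le h_i$, while $\sum_ih_i=\phi\le\sum_ip_i$ on $\pi(c)$. Thus $p_i=h_i$ on $B_i$.

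For $j\notin J_i$ we have $c_{ij}=c_{i,j+1}$, so steps $(i,j)$ and $(i,j+1)$ are consecutive. Hence $\pi(c)$ contains $1+\sum_i(|J_i|-1)$ points of the subgrid indexed by $J_1\times\dots\times J_d$. The cut equals $\bar\phi$ at the corresponding vertices of $\prod_iQ_i$, whose projections onto the coordinates $j\in J_i$ are affinely independent. For each $j\notin J_i$, equality also holds at the last of these vertices with $u_{ij}$ lowered to $0$. We obtain $dn+1$ affinely independent tight points, and $\dim P=dn$. $\square$

Taking $I=\emptyset$ and $\epsilon=1$ recovers Theorem 2 in [13], under the same hypotheses. Taking $I=[d]$ covers every Lipschitz supermodular function in $\mathcal O(dn+d\epsilon^{-3}\log(2d/\epsilon))$ operations.

**Example 1.** Let $n=1$ and $\phi(y)=y_1y_2-(y_1-y_2)^2$, an indefinite supermodular quadratic. Interpolating on a staircase as in [13] gives $\phi\le-y_1+2y_2$, which is violated at $(\frac12,0)$. Proposition 2.1 in [14] gives the valid bound $-y_1^2+3y_2-y_2^2$ and its mirror image. Both equal $1$ at $(\frac12,\frac12)$. The envelope there is $\frac12$, since $\phi\le(y_1+y_2)/2$ with equality at $0$ and $\mathbf 1$. The cuts of Theorem 1 approach this value.

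### 3.3. On the necessity of a tolerance

**Proposition 3.** *Let $n=1$, let $\bar u_{i1}=\frac12$ for all $i$, and let $0<\epsilon\le1/32$. Suppose a deterministic algorithm accesses $\phi$ only through its values, and returns an $\epsilon$-cut at $\bar u$ for every supermodular $\phi$ that is $1/d$-Lipschitz in each argument. Then it makes $\Omega(d/\epsilon)$ evaluations on the input $\phi=0$. In particular, no such algorithm always returns a $0$-cut.*

*Proof.* Split $[0,\frac12]$ into $m=\lfloor1/(32\epsilon)\rfloor$ equal intervals. Let $t_j(y)$ be the distance from $\min\{y,1-y\}$ to the complement in $\mathbb R$ of the $j$th interval. Its maximum is $1/(4m)$. For $\theta\in[-1,1]^{d\times m}$, the separable function $\phi_\theta(y)=\frac1d\sum_{i,j}\theta_{ij}t_j(y_i)$ is an admissible input.

Suppose that the algorithm evaluates $\phi=0$ at no more than $dm/2$ points. The arrays $\theta$ for which $\phi_\theta$ vanishes at these points form a symmetric polytope. Each vertex has at least $dm/2$ entries equal to $\pm1$. After a change of sign, some vertex therefore has an entry $+1$ in at least $d/4$ rows.

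In each such row, let $y_i$ maximize the corresponding $t_j$, and put $y_i=0$ in the other rows. Then $\phi_\theta(y)=\phi_\theta(\mathbf 1-y)\ge1/(16m)\ge2\epsilon$, so the envelope of $\phi_\theta$ at $\bar u$ is at least $2\epsilon$. The algorithm returns the same inequality for $\phi_\theta$ as for $0$. Its value at $\bar u$ is at most $\epsilon$, so it is invalid for $\phi_\theta$. $\square$

## 4. Tolerances that do not grow with the dimension

The constant $\Lambda$ can be as large as $dL$, as it is for $\min_iy_i$. Obtaining the tolerance $\epsilon L$ from Theorem 1 would then lose the nearly linear running time. In this section we restore it.

From now on $I=[d]$, $N$ is a power of two, and $\phi$ is supermodular and $L$-Lipschitz in the maximum norm on $[0,1]^d$, with $L>0$.

### 4.1. Total variation along a staircase

For $N=1$, it is known that $\|g^\pi\|_1=\mathcal O(L)$; see Lemma 3.1 in [1]. On a finer grid, bounding each step separately gives only $dL$. To improve this, we first bound the amount by which a staircase overestimates $\phi$. We use a theorem of Feige, Mirrokni and Vondrák [9]: the maximum of a nonnegative submodular set function is at most four times its mean over uniformly random subsets.

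**Lemma 3.** *Let $y^0,\dots,y^\nu$ be a staircase from the bottom to the top of a box in $B$, and let $\omega=\max\phi-\min\phi$ over that box. Let $h(y)$ be $\phi(y^0)$ plus the increments, along this staircase, of its steps $(i,j)$ with $b_{ij}\le y_i$. Then $0\le h-\phi\le4\omega\lceil\log_2\nu\rceil$ on the box.*

*Proof.* The function $\Gamma=h-\phi$ is submodular. By Lemma 1 applied to the box, it is nonnegative and vanishes on the staircase.

For a window $W=[t,t'']$ of indices, put $y^W=(y\vee y^t)\wedge y^{t''}$. Split $W$ into $W_1=[t,t']$ and $W_2=[t',t'']$. Then $y^W\wedge y^{t'}=y^{W_1}$ and $y^W\vee y^{t'}=y^{W_2}$, so $\Gamma(y^W)\ge\Gamma(y^{W_1})+\Gamma(y^{W_2})$. Consequently, for any family $\mathcal W$ of windows that share no step,
$$\sum_{W\in\mathcal W}\Gamma(y^W)\le\Gamma(y).\tag{5}$$

For $S\subseteq[d]$, let $x_S$ be the corner of the box whose coordinates are highest on $S$ and lowest elsewhere. The set function $S\mapsto\Gamma(x_S^W)$ is nonnegative and submodular. Denote its maximum by $\gamma(W)$. For uniformly random $S$,
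$$\sum_{W\in\mathcal W}\gamma(W)\le4\,\mathbb E\sum_{W\in\mathcal W}\Gamma(x_S^W)\le4\,\mathbb E\Gamma(x_S)\le4\omega,\tag{6}$$
where the first inequality is by [9] and the second is (5). The third holds because $h$ is separable, so that $\mathbb Eh(x_S)=\frac12(\phi(y^0)+\phi(y^\nu))$.

Now fix $y$, split $W$ as above, and take $S=\{i\mid y_i>y_i^{t'}\}$. Checking the coordinates in $S$ and outside $S$ separately shows that
$$y^W=y^{W_1}\vee\bigl(y^{W_2}\wedge x_S^W\bigr).$$
A nonnegative submodular function is subadditive under both $\vee$ and $\wedge$. Therefore
$$\Gamma(y^W)\le\Gamma(y^{W_1})+\Gamma(y^{W_2})+\gamma(W).$$
Bisect $[0,\nu]$ repeatedly until every window has one step. For such a window, $y^W$ lies on the staircase and $\Gamma(y^W)=0$. Splits occur at no more than $\lceil\log_2\nu\rceil$ depths, and by (6) each depth contributes at most $4\omega$. $\square$

**Proposition 4.** *Every staircase $\pi$ satisfies*
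$$\|g^\pi\|_1\le V:=2L+8L\log_2N\,\lceil\log_2(dN)\rceil.$$

*Proof.* Let $H\subseteq[0,1]$ be a dyadic interval of length $|H|\ge1/N$. The steps of $\pi$ that lie in $H$, taken in their original order, form a staircase $\pi_H$ of $B\cap H^d$.

Suppose $|H|>1/N$. Let $H_1,H_2$ be the lower and upper halves of $H$, and let $x$ be the center of $H^d$. If $\pi_H$ makes a step of $H_1$ at the point $y$, then $\pi_{H_1}$ makes it at $y\wedge x$. Thus each such increment weakly decreases. Their total decrease is $h(x)-\phi(x)$, where $h$ is the function of Lemma 3 for $\pi_H$. Similarly, the increments of the steps in $H_2$ weakly increase. Their total increase is the same, because the sum of all increments is unchanged.

Replacing the increments of $\pi_H$ by those of $\pi_{H_1}$ and $\pi_{H_2}$ therefore changes the array, in $\ell_1$ norm, by
$$2\bigl(h(x)-\phi(x)\bigr)\le8L|H|\,\lceil\log_2(dN)\rceil.$$
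In each of the $\log_2N$ generations of splits, the lengths $|H|$ sum to $1$.

It remains to treat the $N$ intervals of length $1/N$. For such an $H$, let $S$ be the set of coordinates with a negative increment in $\pi_H$. By Lemma 1, these increments sum to at least $\phi(x_S)-\phi(x_\emptyset)$, where $x_S$ now denotes a corner of $H^d$. The absolute increments of $\pi_H$ thus sum to at most $\phi(x_{[d]})+\phi(x_\emptyset)-2\phi(x_S)\le2L/N$. $\square$

### 4.2. Separation via random staircases

Proposition 4 alone does not control Lemma 2, because successive staircases may put their large increments in different rows. Random shifts remove this difficulty within a small neighborhood, and we then move from one neighborhood to the next. Smoothing was combined with local optimization for submodular minimization in [5], and our outer loop is a contracting-point scheme in the sense of [6].

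Let $R=\lceil\log_2(2d)\rceil$. Let $\xi_1,\dots,\xi_d$ be independent, with probabilities $\rho(r)$ proportional to $2^{-|r|}$ on $\{-R,\dots,R\}$. For $\delta>0$, the array $z+\delta\xi$ is obtained by adding $\delta\xi_i$ to every entry of row $i$. Define, on $\Delta$,
$$\Psi(z)=\mathbb E\,\hat\phi(z+\delta\xi),\qquad\nabla(z)=\mathbb E\,g(z+\delta\xi).$$
By Lemma 1 and Proposition 4, $\Psi$ is concave and $V$-Lipschitz in the maximum norm, and $|\Psi-\hat\phi|\le\delta RV$. Also, $\phi(y)\le\langle\nabla(z),\zeta(y)\rangle$ on $B$.

Write $\xi^{i\to r}$ for $\xi$ with its $i$th entry replaced by $r$. We estimate $\nabla(z)$ by averaging each row over its own shift:
$$v_{ij}(z,\xi)=\sum_{r=-R}^R\rho(r)\,g_{ij}(z+\delta\xi^{i\to r}).\tag{7}$$
Clearly $\mathbb Ev(z,\xi)=\nabla(z)$. Although (7) involves up to $d(2R+1)$ staircases, one sweep computes it.

**Lemma 4.** *The array $v(z,\xi)$ can be computed in $\mathcal O(dNR\log(2dNR))$ operations.*

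*Proof.* Sort the triples $(i,j,r)$ by decreasing $z_{ij}+\delta r$, with ties broken lexicographically. Scan them while maintaining a point $y$, initially $0$. At $(i,j,r)$, move $y_i$ temporarily to record the increment of step $(i,j)$ at the current values of the other coordinates. Then set $y_i=j/N$ if $r=\xi_i$, and restore $y_i$ otherwise.

When $(i,j,r)$ is scanned, the steps already made in the other rows are exactly those that precede $(i,j)$ in $\pi(z+\delta\xi^{i\to r})$. So the recorded number is $g_{ij}(z+\delta\xi^{i\to r})$. $\square$

The next lemma gives entrywise bounds that hold throughout a neighborhood and have a small sum. Its use of independent copies adapts the boosting idea of Goemans and Vondrák [11], which was applied to submodular functions in [10].

**Lemma 5.** *Let $q\ge2$ be an integer and let $x\in\Delta$. There are numbers $\ell_{ij}$ with $\sum_{i,j}\ell_{ij}\le5qV$ such that $\|v_{ij}(z,\xi)\|_{(q)}\le\ell_{ij}$ for all $z\in\Delta$ with $\|z-x\|_\infty\le\delta/2$.*

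*Proof.* Fix $(i,j)$. For any integer $r$, let $\psi(r,\xi)=g_{ij}(x+\delta\xi^{i\to r})$, with positive and negative parts $\psi^+$ and $\psi^-$. Raising another row makes its steps earlier. Hence $\psi$ is nondecreasing in $\xi$, by supermodularity.

Replacing $x$ by $z$ changes the difference of any two entries by at most $\delta$. The same reasoning then gives
$$\psi(r+1,\xi)\le g_{ij}(z+\delta\xi^{i\to r})\le\psi(r-1,\xi).$$
Adjacent values of $\rho$ differ by a factor of two. Moreover, $\rho(\pm R)\le1/(2d)$ and $|\psi|\le L/N$. It follows that
$$|v_{ij}(z,\xi)|\le2\sum_r\rho(r)\bigl(\psi^+(r,\xi)+\psi^-(r,\xi)\bigr)+\frac L{dN}.\tag{8}$$

Let $\xi'$ have independent entries with $\Pr\{\xi_l'\ge r\}=\Pr\{\xi_l\ge r\}^{1/q}$, and let $\rho'$ be their probability function. The componentwise minimum of $q$ independent copies of $\xi'$ has the law of $\xi$. A union bound gives $\rho\le q\rho'$. By monotonicity, the $q$th power of $\psi^+(r,\cdot)$ at this minimum is at most the product of its values at the $q$ copies. Taking expectations, $\|\psi^+(r,\xi)\|_{(q)}\le\mathbb E\psi^+(r,\xi')$. Hence
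$$\sum_r\rho(r)\|\psi^+(r,\xi)\|_{(q)}\le q\sum_r\rho'(r)\,\mathbb E\psi^+(r,\xi')\le q\,\mathbb E|g_{ij}(x+\delta\xi')|.$$
By symmetry, the maximum of $q$ independent copies of $-\xi'$ also has the law of $\xi$. This gives the same bound for $\psi^-$, with $-\xi'$ in place of $\xi'$. By (8), we may take
$$\ell_{ij}=2q\,\mathbb E|g_{ij}(x+\delta\xi')|+2q\,\mathbb E|g_{ij}(x-\delta\xi')|+\frac L{dN}.$$
Proposition 4 bounds the sum by $4qV+L\le5qV$. $\square$

Given $\epsilon,\eta\in(0,1)$, let $N$ be the least power of two with $N\ge8/\epsilon$, and set
$$e=\frac{\epsilon L}8,\qquad\delta=\frac e{RV},\qquad\tau=\frac\delta2,\qquad q=\max\{2,\lceil\log_2(1/\eta)\rceil\},$$
$$T=\bigl\lceil N(56q^2V/e)^2\bigr\rceil,\qquad M=\bigl\lceil\tau^{-1}\ln(2V/e)\bigr\rceil,\qquad\kappa=(1-\tau)^M\le\frac e{2V}.$$
The weights $\lambda_m=\tau(1-\tau)^{M-1-m}/(1-\kappa)$, $0\le m<M$, sum to one.

**Algorithm 2** (Randomized separation over $P$).

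1. Compute $c$ and set $x^0=c$.
2. For each phase $m=0,\dots,M-1$, restart (4) and run it for $T$ iterations with
$$z^t=(1-\tau)x^m+\tau w^t,\qquad v^t=v(z^t,\xi^t),$$
where each $\xi^t$ is a fresh copy of $\xi$. Set $x^{m+1}=\frac1T\sum_tz^t$ and $\tilde g^m=\frac1T\sum_tv^t$.
3. Apply Proposition 2 to $\tilde g=\sum_m\lambda_m\tilde g^m$ and $e$, with $NT$ in place of $T$.

**Theorem 2.** *Assume that $\phi$ is supermodular on $[0,1]^d$ and $L$-Lipschitz in the maximum norm. Given $L$, $\bar u\in P$ and $\epsilon,\eta\in(0,1)$, Algorithm 2 uses*
$$\mathcal O\Bigl(dn+d\,\epsilon^{-5}\log^{\mathcal O(1)}\frac{2d}{\epsilon\eta}\Bigr)$$
*operations. With probability at least $1-\eta$, its output is an $\epsilon L$-cut at $\bar u$.*

*Proof.* We have $N=\mathcal O(1/\epsilon)$, $M=\tilde{\mathcal O}(1/\epsilon)$ and $T=\tilde{\mathcal O}(\epsilon^{-3})$. By Lemma 4, each of the $MT$ iterations costs $\tilde{\mathcal O}(dN)$. Step 3 costs $\mathcal O(dn+dN^2T)$. This proves the operation count.

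We first bound the random errors. Consider phase $m$ and write $\nabla^t=\nabla(z^t)$. All iterates lie in $C$, and $\|z^t-x^m\|_\infty\le\delta/2$. Define
$$Z_m=\frac{3\sqrt N}{2T}\sum_i\sqrt{G_{iT}}+\Bigl|\frac1T\sum_t\langle v^t-\nabla^t,w^t\rangle\Bigr|+\Bigl\|\frac1T\sum_t(v^t-\nabla^t)\Bigr\|_1 .$$
Condition on the earlier phases, and take $\ell$ from Lemma 5 with $x=x^m$. Then $\|v_{ij}^t\|_{(q)}\le\ell_{ij}$ and $\|v_{ij}^t-\nabla_{ij}^t\|_{(q)}\le2\ell_{ij}$. Minkowski's inequality gives
$$\bigl\|\sqrt{G_{iT}}\bigr\|_{(q)}\le\Bigl(T\sum_j\ell_{ij}^2\Bigr)^{1/2}\le\sqrt T\sum_j\ell_{ij}.$$
So the first term of $Z_m$ has norm at most $\frac{15}2qV\sqrt{N/T}$.

For martingale differences $X_t$, Burkholder's inequality [3] implies $\|\sum_tX_t\|_{(q)}\le q(\sum_t\|X_t\|_{(q)}^2)^{1/2}$. Apply it to $\langle v^t-\nabla^t,w^t\rangle$ and to each entry of $v^t-\nabla^t$. The entries of $w^t$ lie in $[0,1]$, so each of the other two terms has norm at most $10q^2V/\sqrt T$. Altogether,
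$$\|Z_m\|_{(q)}\le28q^2V\sqrt{N/T}\le e/2 .$$
The same bound holds unconditionally, and therefore also for $Z=\sum_m\lambda_mZ_m$. By Markov's inequality, $\Pr\{Z>e\}\le2^{-q}\le\eta$. Assume from now on that $Z\le e$.

Next, we prove validity. By the last term of $Z_m$, the array $\tilde g$ is within $\ell_1$ distance $e$ of a convex combination of the arrays $g^\pi$. Hence
$$\phi(y)\le e+\langle\tilde g,\zeta(y)\rangle\ \text{ on }B,\qquad\|\tilde g\|_1\le V+e\le2V.\tag{9}$$
Proposition 2 shows that the output is valid.

Last, we bound its value at $\bar u$. Fix an iteration of phase $m$, and take expectations over an independent $\xi$ only. Then
$$\begin{aligned}\Psi(z^t)&=(1-\tau)\,\mathbb E\langle g(z^t+\delta\xi),x^m+\delta\xi\rangle+\tau\,\mathbb E\langle g(z^t+\delta\xi),w^t+\delta\xi\rangle\\&\ge(1-\tau)\Psi(x^m)+\tau\bigl(\langle\nabla^t,w^t\rangle-e\bigr),\end{aligned}$$
where the inequality uses part 3 of Lemma 1, Proposition 4 and $\delta RV=e$. Average over $t$, and use the concavity of $\Psi$ and Lemma 2, to obtain
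$$\tau\mu(\tilde g^m)\le\Psi(x^{m+1})-(1-\tau)\Psi(x^m)+\tau(e+Z_m).$$
After multiplication by $\lambda_m/\tau$, the terms in $\Psi$ telescope. Since $\mu$ is convex,
$$\mu(\tilde g)\le\Psi(x^M)+\frac\kappa{1-\kappa}\bigl(\Psi(x^M)-\Psi(x^0)\bigr)+e+Z\le\hat\phi(x^M)+4e,\tag{10}$$
where we used $\Psi\le\hat\phi+e$ and $\kappa V/(1-\kappa)\le e$.

As $L/N\le e$, Proposition 1 gives $\mu(\tilde g)\le\operatorname{conc}_P(\bar\phi)(\bar u)+5e$. By (9), the last term of (3) is at most $2V\sqrt{N/T}\le e$. The value of the cut therefore exceeds the envelope by at most $8e=\epsilon L$. $\square$

Unlike in Theorem 1, validity here holds only with the stated probability. The same proof improves the dependence on the tolerance in Theorem 3 of [1].

**Corollary 1.** *Under the assumptions of Theorem 2, a point $y$ with $\phi(y)\ge\max_{[0,1]^d}\phi-\epsilon L$ can be found with probability at least $1-\eta$ in $\tilde{\mathcal O}(d\epsilon^{-5})$ operations.*

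*Proof.* Run the phases of Algorithm 2 with $C=\Delta$ and $c=0$, letting $\Pi_i$ be isotonic regression followed by truncation to $[0,1]$. Lemma 2, (9) and (10) hold with the same proofs. Thus
$$\max_{[0,1]^d}\phi\le\max_B\phi+e\le\mu(\tilde g)+2e\le\hat\phi(x^M)+6e .$$
By Lemma 1, the best point of $\pi(x^M)$ has value at least $\hat\phi(x^M)$. $\square$

## 5. Conclusions

For Lipschitz supermodular outer-functions, concave-extendability is not needed to separate composite relaxations to a fixed tolerance in nearly linear time. The single staircase of [13] is replaced by an average of staircases, chosen by moving the marginal distributions down in the convex order. The deterministic algorithm always gives valid cuts, and it reduces to exact facet generation in the concave-extendable case. The randomized algorithm attains a tolerance proportional to the Lipschitz constant in the maximum norm.

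Two questions remain open. One is the correct exponent of $1/\epsilon$, which for deterministic algorithms with $I=[d]$ and tolerance $\epsilon\Lambda$ lies between one and three. The other is whether the running time of Theorem 2 can be achieved with cuts that are valid with certainty.

## Appendix A: Proof of Lemma 1

Let $y^0,y^1,\dots$ be the points of $\pi$, and let $y\in B$. The points $y^t\wedge y$ form a path from $0$ to $y$ that makes exactly the steps with $\zeta(y)_{ij}=1$. Each step is made at a point no higher than in $\pi$, so its increment is at most $g_{ij}^\pi$. Summing proves the inequality in part 1. On $\pi$, the sum telescopes and equality holds.

For part 2, let $\theta$ be uniform on $[0,1]$, and let $Y$ be the point reached by making the steps with $z_{ij}>\theta$. Then $Y$ lies on $\pi(z)$ and $\mathbb E\zeta(Y)=z$. Part 1 gives $\mathbb E\phi(Y)=\hat\phi(z)$.

Taking expectations in part 1 now proves part 3 on $\Delta$. Any $z\in K$ can be brought into $\Delta$ by adding a common constant to its entries and scaling by a positive number. These operations preserve $\pi(z)$. They also preserve the minimizing staircases, because the entries of every $g^\pi$ sum to $\phi(\mathbf 1)$. $\square$

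## References

[1] Axelrod B, Liu YP, Sidford A (2020) Near-optimal approximate discrete and continuous submodular function minimization. *Proc. SODA*. arXiv:1909.00171.

[2] Bach F (2019) Submodular functions: from discrete to continuous domains. *Mathematical Programming* 175:419–459.

[3] Burkholder DL (1988) Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158:75–94.

[4] Carrasco P, Muñoz G (2024) Tightening convex relaxations of trained neural networks: a unified approach for convex and S-shaped activations. arXiv:2410.23362.

[5] Chakrabarty D, Graur A, Jiang H, Sidford A (2023) Parallel submodular function minimization. arXiv:2309.04643.

[6] Doikov N, Nesterov Y (2023) Affine-invariant contracting-point methods for convex optimization. *Mathematical Programming* 198:115–137.

[7] Duchi J, Hazan E, Singer Y (2011) Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research* 12:2121–2159.

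[8] Dworczak P, Martini G (2019) The simple economics of optimal persuasion. *Journal of Political Economy* 127(5):1993–2048.

[9] Feige U, Mirrokni VS, Vondrák J (2011) Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40(4):1133–1153.

[10] Feldman V, Vondrák J (2016) Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM Journal on Computing* 45(3):1129–1170.

[11] Goemans MX, Vondrák J (2006) Covering minimum spanning trees of random subgraphs. *Random Structures & Algorithms* 29(3):257–276.

[12] He T, Tawarmalani M (2021) A new framework to relax composite functions in nonlinear programs. *Mathematical Programming* 190:427–466.

[13] He T, Tawarmalani M (2022) Tractable relaxations of composite functions. *Mathematics of Operations Research* 47(2):1110–1140.

[14] He T, Tawarmalani M (2022) Extracting structure from functional expressions for continuous and discrete relaxations of MINLP. arXiv:2205.01442.

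[15] Hochbaum DS, Hong SP (1995) About strongly polynomial time algorithms for quadratic optimization over submodular constraints. *Mathematical Programming* 69:269–309.

[16] Khajavirad A, Sahinidis NV (2013) Convex envelopes generated from finitely many compact convex sets. *Mathematical Programming* 137:371–408.

[17] Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art*, 235–257 (Springer).

[18] McCormick GP (1976) Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming* 10:147–175.

[19] Natarajan K, Padmanabhan D, Ramachandra A (2023) Distributionally robust optimization through the lens of submodularity. arXiv preprint.

[20] Schoot Uiterkamp MHH, Hurink JL, Gerards MET (2021) A fast algorithm for quadratic resource allocation problems with nested constraints. *Computers & Operations Research* 135:105451.

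[21] Strassen V (1965) The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36(2):423–439.

[22] Tawarmalani M, Richard JPP, Xiong C (2013) Explicit convex and concave envelopes through polyhedral subdivisions. *Mathematical Programming* 138:531–577.

[23] Wu Z, He T, Tawarmalani M (2026) Disjunctive submodular functions: envelopes and applications to inventory and 0-1 quadratic optimization. arXiv:2609.30712.
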